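# Beating 1 − 1/e in the Symmetric History Sensitive Cascade Model by Extending the Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

In the history sensitive cascade model, the greedy algorithm finds $k$ initial nodes whose expected influence after $t$ steps is at least $1-1/e-\epsilon$ times the optimum. We raise this ratio to $1-\epsilon$ when the edge weights are symmetric and the chosen nodes are given $Ct$ steps, while the optimum is still given $t$. Here $C$ is a large absolute constant, independent of $\epsilon$ and of the network. The algorithm is randomized, uses no extra nodes, and runs in time polynomial in the input size, $t$ and $1/\epsilon$. With only $2t$ steps we obtain the ratio $0.636>1-1/e$. Both concessions are needed unless NP ⊆ BPP: the ratio $1-1/e$ cannot be beaten on general directed networks however much time is allowed, nor on symmetric networks if the deadline is multiplied by less than 2.

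## 1 Introduction

Network diffusion is the spread of some state, such as an infection or the use of a product, along the edges of a graph. In the History Sensitive Cascade Model (HSCM), an active node tries again at every time step to activate each of its neighbors. Tsikhanovich and Smilyanov [TS09] study how to choose $k$ initial nodes, or *seeds*, so that many nodes are active at a deadline $t$. They show that this problem is NP-hard and that the greedy algorithm achieves the ratio $1-1/e-\epsilon$.

Consider a company that can recruit only $k$ customers but is able to wait. It is natural to ask:

- Can extra time make up for the loss of $1/e$, with no extra seeds?

We show that it can if contacts are mutual, meaning that each edge has the same weight in both directions. The table compares the returned seeds at the stated deadline with the best $k$ seeds at deadline $t$. The hardness statements assume NP ⊄ BPP.

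| Weights | Deadline for the returned seeds | Ratio in polynomial time |
|---|---|---|
| arbitrary | any | no constant above $1-1/e$ |
| symmetric | $ct$, for fixed $c<2$ | no constant above $1-1/e$ |
| symmetric | $2t$ | $0.636$ |
| symmetric | $Ct$, with $C=2^{21}$ | $1-\epsilon$, for every $\epsilon>0$ |

The last row is the main result. Its point is that $C$ does not grow as $\epsilon$ shrinks. It also addresses the time minimization problem proposed in [TS09, Section 6.1.3]: on symmetric networks we approximate the least time within a constant factor, while reaching a $1-\epsilon$ fraction of the target influence. We have not optimized $C$ or the running time.

We round a linear program so that every node keeps its fractional activation probability, up to an arbitrarily small error. The difficult nodes are those whose probability is close to 1. Such a node may rely on many unreliable routes, so it has no fixed neighborhood around which to cluster. We pay for these nodes by conditioning several cascades to be disjoint (Lemma 6).

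## 2 Related Works

The greedy guarantee for cascade models is due to Kempe, Kleinberg and Tardos [KKT03], and Chen, Lu and Zhang [CLZ12] treat deadlines and random delays. Recent work has made the ratio $1-1/e-\epsilon$ much cheaper to attain, in nearly linear time for the Independent Cascade Model [Sed26, Zha26] and with fewer samples for general models with deadlines [SHEN26]. The ratio itself is limited by Feige's hardness theorem for maximum coverage [Fei98].

For the undirected Independent Cascade Model without a deadline, Khanna and Lucier [KL14] show that greedy beats $1-1/e$ by a small constant, and Schoenebeck and Tao [ST19] prove APX-hardness. Goyal et al. [GBLV13] study time minimization on directed networks; their algorithm enlarges the seed set by a logarithmic factor.

The closest work concerns the deterministic case. With symmetric weights in $\{0,1\}$, our problem is $k$-center with outliers in a graph. There the ratio 1 is attainable with deadline $3t$ [CKMN01] and even $2t$ [CGK16], and [HPST17] gives guarantees for individual nodes. We know of no earlier extension of these results to cascades with arbitrary symmetric weights.

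We borrow several tools. Clustering in order of fractional value comes from the $k$-center papers above, and bundling fractional mass from Charikar and Li [CL12]. The two passes of Algorithm 2 imitate the construction of quasi-kernels by Chvátal and Lovász [CL74]. Lemma 2 is a case of the inequality of van den Berg and Kahn [BK01], extended to directed percolation in [BHK06].

## 3 Problem Definitions

**Definition 1. History Sensitive Cascade Model.** An instance is a set $V$ of $n$ vertices with rational weights $w(u,v)\in[0,1]$, where non-edges have weight 0. For every ordered pair $(u,v)$ and every step $i\ge1$ there is an independent *attempt*, which succeeds with probability $w(u,v)$. For $A\subseteq V$, put $R_0(A)=A$. The set $R_i(A)$ consists of $R_{i-1}(A)$ and all vertices receiving a successful attempt from $R_{i-1}(A)$ in step $i$. The instance is *symmetric* if $w(u,v)=w(v,u)$ for all $u,v$.

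### 3.1 Vertex Activation Problem

We identify a vertex with its singleton set and write
$$f_s(A,B)=P[R_s(A)\cap B=\emptyset],\qquad p_s(A,B)=1-f_s(A,B).$$
The Vertex Activation Problem of [TS09] asks for $p_t(A,v)$. We need only additive estimates of such quantities, which simulation provides.

### 3.2 Influence Maximization Problem

**Definition 2. Influence.** For integers $t\ge1$ and $1\le k\le n$, let
$$\sigma(A,t)=\sum_v p_t(A,v),\qquad \mathrm{OPT}(t)=\max_{|A|\le k}\sigma(A,t).$$

**Definition 3. Fractional Seeds.** For a symmetric instance and $z\in[0,1]^V$, write $z(A)=\sum_{u\in A}z_u$. The *demand* of $v$ is
$$y_v(z)=E\min\{1,z(R_t(v))\}.$$

**Definition 4. Lottery.** A *lottery* is a list of independent tickets. Ticket $i$ is drawn with probability $x_i$, and if drawn it contributes one seed from a specified distribution on $V$. The *cost* is $\sum_i x_i$. Activation probabilities for a lottery are taken over both the seeds and the cascade, which are independent.

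## 4 Solutions

### 4.1 Limits on Approximation

**Theorem 1.** *Fix $\epsilon>0$ and assume NP ⊄ BPP. No randomized polynomial-time algorithm finds at most $k$ seeds $S$ with $\sigma(S,t')\ge(1-1/e+\epsilon)\mathrm{OPT}(t)$ in either of these settings:*

1. *arbitrary weights, with any deadline $t'$;*
2. *symmetric weights, with any fixed $t\ge2$ and $t'\le 2t-2$.*

*Proof.* Maximum $k$-coverage is NP-hard to approximate within $1-1/e+\epsilon/2$ [Fei98]. Take an instance in which every element belongs to a set. Create a vertex for each set and each element, and join each set to each of its elements by a separate path of $t-1$ edges. Let $n_0$ be the number of vertices so far. Attach $N=\lceil 2n_0/\epsilon\rceil$ leaves to each element. All edges have weight 1. In setting 1 take $t=2$ and orient the edges away from the sets.

If $k$ sets cover $X$ elements, then $\mathrm{OPT}(t)\ge NX$. Conversely, the leaves that one seed reaches by time $t'$ all belong to elements of a single set. This is clear in setting 1. In setting 2, passing through one element to a leaf of another takes at least $2t-1$ steps, which gives the same conclusion. Thus $S$ yields $k$ sets covering at least $(\sigma(S,t')-n_0)/N\ge(1-1/e+\epsilon/2)X$ elements. □

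Every fixed $c<2$ satisfies $ct\le 2t-2$ for large $t$, which gives the second row of the table.

### 4.2 General Lower Bound on Approximation

**Theorem 2.** *Let $C=2^{21}$. There is a randomized algorithm that, given a symmetric instance, $k$, $t$ and $0<\epsilon<1/2$, runs in time polynomial in the input size, $t$ and $1/\epsilon$. It returns sets $S,S'$ of at most $k$ vertices each such that, with probability at least $1-\epsilon$,*
$$\sigma(S,Ct)\ge(1-\epsilon)\,\mathrm{OPT}(t),\qquad \sigma(S',2t)\ge0.636\,\mathrm{OPT}(t).$$

This follows from a statement about individual vertices.

**Theorem 3.** *Given a symmetric instance, $z\in[0,1]^V$ and $0<\eta<1/100$, the following can be found with probability at least $1-\eta$, in time polynomial in the input size, $t$ and $1/\eta$.*

1. *A lottery of cost at most $z(V)$ that activates every $v$ by time $Ct$ with probability at least $y_v(z)-4\eta$.*
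2. *A random choice between two lotteries, each of cost at most $z(V)$, that activates every $v$ by time $2t$ with probability at least $0.637\,y_v(z)$.*

Sections 4.3–4.6 construct the first lottery, and Section 4.7 constructs the other two. Section 4.8 accounts for sampling errors and finishes both proofs. Weights are symmetric throughout these sections.

### 4.3 Submodularity of the Failure Exponent

**Lemma 1.**

1. *$f_s(A,B)=f_s(B,A)$. If $R'$ is an independent cascade, then*
$$f_{s+s'}(A,B)=E f_{s'}(R_s(A),B)=P[R_s(A)\cap R'_{s'}(B)=\emptyset].$$
2. *$R_{s+s'}(A)$ contains the union of independent copies of $R_s(A)$ and $R_{s'}(A)$. Hence $f_{s+s'}(A,B\cup B')\le f_s(A,B)f_{s'}(A,B')$.*

*Proof.* $R_s(A)$ meets $B$ exactly when some walk from $A$ to $B$ waits or uses a successful attempt at each step. Reversing both the order of the steps and the directions of the attempts preserves their distribution. This proves symmetry. The displayed identities follow by conditioning on the first $s$ steps and then using symmetry. For part 2, start a second cascade from $A$ after step $s$. □

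**Lemma 2.** *$f_s(v,A)f_s(v,B)\le f_s(v,A\cup B)f_s(v,A\cap B)$.*

*Proof.* We give the argument of [BK01] in our setting. It uses the four functions theorem [AD78]: if nonnegative functions on $2^V$ satisfy $g_1(N)g_2(N')\le g_3(N\cup N')g_4(N\cap N')$ for all $N,N'$, then $\sum g_1\sum g_2\le\sum g_3\sum g_4$.

The case $s=0$ is immediate. For the inductive step, put $\psi(\cdot)=f_{s-1}(\cdot,v)$ and $I=A\cap B$. The sets $R_1(I)$, $Y=R_1(A\setminus I)$ and $Y'=R_1(B\setminus I)$ are independent. The law $\pi$ of $R_1(I)$ is a product measure, so $\pi(N)\pi(N')=\pi(N\cup N')\pi(N\cap N')$. By induction, and because $\psi$ is decreasing,
$$\psi(N\cup Y)\,\psi(N'\cup Y')\le\psi(N\cup N'\cup Y\cup Y')\,\psi(N\cap N').$$
Take expectations and apply the theorem to the four functions
$$\pi(N)E\psi(N\cup Y),\quad \pi(N)E\psi(N\cup Y'),\quad \pi(N)E\psi(N\cup Y\cup Y'),\quad \pi(N)\psi(N).$$
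Their sums are the four probabilities in the statement. □

**Lemma 3.** *Let $S\subseteq U$ omit each $u\in U$ independently with probability $\alpha_u$. Suppose that $\beta>0$ and numbers $\theta_u\in(0,1)$ satisfy $f_s(v,u)\ge\theta_u$ and $\alpha_u+\theta_u\le\theta_u^\beta$ for all $u\in U$. Then $Ef_s(v,S)\le f_s(v,U)^\beta$.*

*Proof.* By Lemma 2, $r(A)=-\ln f_s(v,A)$ is finite, increasing and submodular on the subsets of $U$. Order $U$, and let $r_u$ be the increase in $r$ when $u$ is added to its predecessors. Then $0\le r_u\le\ln(1/\theta_u)$, $\sum_u r_u=r(U)$ and $r(S)\ge\sum_{u\in S}r_u$. Therefore
$$Ef_s(v,S)\le\prod_{u\in U}\bigl(\alpha_u+(1-\alpha_u)e^{-r_u}\bigr).$$
The function $x\mapsto\ln(\alpha_u+(1-\alpha_u)e^{-x})$ is convex, and it is at most $-\beta x$ at both $x=0$ and $x=\ln(1/\theta_u)$. So the factor for $u$ is at most $e^{-\beta r_u}$. □

### 4.4 Meeting Moderate Demands

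We first meet all demands up to $15/16$ without loss. Put $\rho=2^{-13}$. For each $v$, fix a set $Q_v$ with
$$\{u:p_t(v,u)\ge\rho\}\subseteq Q_v\subseteq\{u:p_t(v,u)\ge\rho/2\}.$$
In particular $v\in Q_v$.

**Algorithm 1** Bundles

1. Set $U\leftarrow V$.
2. While $U\ne\emptyset$, choose a nonempty set $B=Q_c\cap U$ of largest mass $z(B)$, over all $c\in V$. Call it a *bundle* and remove it from $U$.
3. Give each bundle $B$ of positive mass a ticket with probability $\min\{1,z(B)\}$. Its seed is $u\in B$ with probability $z_u/z(B)$.

**Lemma 4.** *This lottery costs at most $z(V)$. It activates every $v$ by time $9\cdot2^{17}t$ with probability at least $\min\{y_v(z),15/16\}$.*

*Proof.* The bundles partition $V$, which gives the cost. By symmetry we may bound the probability that a cascade from $v$ reaches a seed.

Put $J=2^{17}$, $s=3Jt$ and $\theta=2^{-8}$. If $u\in Q_c$, then $f_{Jt}(c,u)\le(1-\rho/2)^J\le e^{-8}<\theta/3$. Hence $p_s(u,u')\ge1-\theta$ whenever a chain of at most three such pairs joins $u$ to $u'$. This applies to any two vertices of one bundle.

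Let $B$ be the first bundle meeting $Q_v$. Then $p_s(v,u)\ge1-\theta$ for all $u\in B\cup Q_v$. All of $Q_v$ was available when $B$ was chosen, so $z(B)\ge z(Q_v)$. If $z(B)\ge31/32$, the ticket of $B$ alone succeeds with probability at least $(31/32)(1-\theta)>15/16$. We therefore assume $z(B)<31/32$.

Put $W=V\setminus(B\cup Q_v)$ and
$$a=z(B\setminus Q_v),\qquad b=z(Q_v\setminus B)\le a,\qquad \ell=E\min\{1,z(R_t(v)\cap W)\}.$$
The probability that the ticket of $B$ is drawn and its seed is reached in $s$ steps is $P_1=\sum_{u\in B}z_up_s(v,u)<31/32$. On $B\setminus Q_v$ we have $p_s(v,u)-p_t(v,u)\ge1-\theta-\rho$. Thus
$$y_v(z)\le\sum_{u\in B}z_up_t(v,u)+b+\ell\le P_1-(1-\theta-\rho)a+b+\ell\le P_1+(\theta+\rho)b+\ell.\tag{1}$$

Let $P_2$ be the probability of reaching a seed of another bundle in $2s$ steps. Given $A=R_s(v)$, with probability at least $1-e^{-z(A\setminus B)}$ some bundle other than $B$ that meets $A$ has its ticket drawn. The next $s$ steps reach its seed with probability at least $1-\theta$. So
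$$P_2\ge(1-\theta)\,E\bigl[1-e^{-z(R_s(v)\setminus B)}\bigr].\tag{2}$$
Counting only the mass in $Q_v\setminus B$, which is less than 1, gives
$$P_2\ge(1-\theta)^2(1-1/e)\,b\ge b/2\ge64(\theta+\rho)b.\tag{3}$$

Now count only the mass in $W$. Let $A_i$ be the union of $i$ independent copies of $R_t(v)\cap W$, and put $Z_i=z(A_i)$ and $H_i=E[1-e^{-Z_i}]$. Given $A_i$, the next copy overlaps $A_i$ in expected mass at most $\rho Z_i$. Hence
$$E[\min\{1,Z_{i+1}-Z_i\}\mid A_i]\ge\ell-\rho Z_i.$$
For $x\ge0$ we have $1-e^{-x}\ge\frac12\min\{1,x\}$ and $xe^{-x}\le1-e^{-x}$. These give
$$H_{i+1}-H_i\ge\tfrac12E\bigl[e^{-Z_i}(\ell-\rho Z_i)\bigr]\ge\tfrac12\bigl(\ell-(\ell+\rho)H_i\bigr).$$
Since $H_0=0$, it follows that $H_J\ge(1-(1-\rho/2)^J)\,\ell/(\ell+\rho)$. By (2) and Lemma 1,
$$P_2\ge(1-\theta)^2\frac{\ell}{\ell+\rho}.$$

If $\ell\ge2^{-7}$, this exceeds $15/16$ and we are done. Otherwise $P_2\ge64\ell$. By Lemma 1 and the independence of the tickets, the probability of success in $3s$ steps is at least $P_1+(1-P_1)P_2\ge P_1+P_2/32$. By (1) and (3), this is at least $y_v(z)$. □

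### 4.5 Meeting High Demands

Put $T=40t$ and abbreviate $f=f_{2T}$. The *deficit* of a set is $d(A)=\max\{0,1-z(A)\}$. Define
$$\gamma_v=E\,d(R_t(v))=1-y_v(z),\qquad b_v=P[d(R_t(v))>1/2],\qquad \Delta_v=\bigl(E\,d(R_T(v))^{20}\bigr)^{1/20}.$$

**Lemma 5.** *$\Delta_v\le\gamma_v$. If $\gamma_v\le1/8$, then $\Delta_v\le\gamma_v-b_v/8$.*

*Proof.* By Lemma 1, $d(R_T(v))\le\min_{i\le40}Y_i$, where the $Y_i$ are independent copies of $Y=d(R_t(v))$. The inequality $(\min_i Y_i)^{20}\le Y_1\cdots Y_{20}$ gives the first claim.

For the second, write $Y=Y'+Y''$ with $Y'=\min\{Y,1/4\}$. Both parts are nondecreasing in $Y$, so $\min Y_i=\min Y_i'+\min Y_i''$. The first term has $L^{20}$ norm at most $EY'$, as above. Also
$$(\min_i Y_i'')^{20}\le\prod_{i\le20}Y_i''\prod_{i>20}\mathbf 1[Y_i>1/4],$$
and $P[Y>1/4]\le1/2$ by Markov's inequality. So the second term has norm at most $EY''/2$. Therefore $\Delta_v\le\gamma_v-EY''/2\le\gamma_v-b_v/8$. □

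Fix numbers $\delta_v\in[\Delta_v+\eta,\Delta_v+2\eta]$. Call $v$ *high* if $\delta_v\le1/16$, and *low* otherwise. Order the high vertices by nondecreasing $\delta_v$. Subscripts such as $<v$ refer to this order. In each test below, either action is allowed when both conditions hold.

**Algorithm 2** Anchors

1. Set $F\leftarrow\emptyset$. For each high $v$ in order, add $v$ to $F$ if $f(v,F)\ge\delta_v^{1/2}$, or skip it if $f(v,F)\le\delta_v^{1/4}$.
2. Set $M\leftarrow F$. For each $c\in F$ in reverse order, keep $c$ if $f(c,M\setminus c)\ge\delta_c^5$, or delete it from $M$ if $f(c,M\setminus c)\le\delta_c^4$.
3. For each $c$ in the final set $M$, put $\varphi_c=f(c,M\setminus c)$ and $\alpha_c=\delta_c\varphi_c^{-1/20}$. Create a ticket with seed $c$ and probability $1-\alpha_c$.

Deletions only increase $f(c,M\setminus c)$. So for every $c\in M$,
$$\varphi_c\ge\delta_c^5,\qquad \alpha_c\le\delta_c^{3/4}\le1/8.\tag{4}$$
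Let $S_1\subseteq M$ be the random seed set of this lottery. We first bound its cost.

**Lemma 6.** *$\sum_{c\in M}(1-\alpha_c)\le\sum_u z_u\,p_T(M,u)$.*

*Proof.* We use Harris's inequality [Har60]: two decreasing functions of independent bits are nonnegatively correlated.

Run the cascades from all $c\in M$ with the same attempts. For $N\subseteq M$, let $D_N$ be the decreasing event that the sets $R_T(c)$, $c\in N$, are pairwise disjoint. Fix $c\in N$, and let $R'$ be an independent copy of $R_T(c)$.

The event $\{R_T(c)=A\}$ depends only on attempts out of $A$. The event $D_{N\setminus c}\cap\{R_T(N\setminus c)=B\}$ depends only on attempts out of $B$. For disjoint $A$ and $B$ these events are independent. Summing over such pairs shows that, for every function $h$,
$$E\bigl[h(R_T(c))\,\mathbf 1_{D_N}\bigr]=E\bigl[h(R')\,\mathbf 1_{D_{N\setminus c}}\,\mathbf 1[R'\cap R_T(N\setminus c)=\emptyset]\bigr].\tag{5}$$

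Take $h=1$. Both events on the right are decreasing, so Harris's inequality and Lemma 1 give
$$P[D_N]\ge P[D_{N\setminus c}]\,f(c,N\setminus c)\ge P[D_{N\setminus c}]\,\varphi_c.$$
In particular $P[D_M]>0$, by induction on $|N|$.

Next take $N=M$ and $h=d^{20}$, and drop the last indicator in (5). Then
$$E[d(R_T(c))^{20}\mid D_M]\le\frac{\Delta_c^{20}\,P[D_{M\setminus c}]}{P[D_M]}\le\frac{\Delta_c^{20}}{\varphi_c}\le\alpha_c^{20}.$$
Jensen's inequality now gives $E[z(R_T(c))\mid D_M]\ge1-\alpha_c$. On $D_M$ these masses add up to $z(R_T(M))$, which is increasing in the attempts. A second use of Harris's inequality gives
$$\sum_{c\in M}(1-\alpha_c)\le E[z(R_T(M))\mid D_M]\le E\,z(R_T(M))=\sum_u z_u\,p_T(M,u).\qquad\square$$

**Lemma 7.** *If $c\in A\cap F$, then $Ef(A,S_1)\le\delta_c$. If $A$ also contains a vertex $c'\in M\setminus c$, then $Ef(A,S_1)\le\delta_c/4$.*

*Proof.* Suppose that $c$ was deleted. The two tests give $f(c,F_{<c})\ge\delta_c^{1/2}$ and $f(c,F_{<c}\cup M_{>c})\le\delta_c^4$. By Lemma 2, $f(c,M_{>c})\le\delta_c^{7/2}$. Every $u\in M_{>c}$ satisfies
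$$f(c,u)\ge f(u,F_{<u})\ge\delta_u^{1/2},\qquad \alpha_u+\delta_u^{1/2}\le\delta_u^{1/4}.$$
Lemma 3 with $U=M_{>c}$ and $\beta=1/2$ gives $Ef(c,S_1)\le\delta_c^{7/4}\le\delta_c/8$. This proves both claims.

Suppose that $c\in M$. By (4), every $u\in M\setminus c$ satisfies
$$f(c,u)\ge\varphi_u\ge\delta_u^5,\qquad \alpha_u+\delta_u^5\le\delta_u^{1/4}.$$
So Lemma 3 applies with $\beta=1/20$ to any $U\subseteq M\setminus c$. Failure requires $c\notin S_1$, and hence $Ef(A,S_1)\le\alpha_c\varphi_c^{1/20}=\delta_c$.

If also $c'\in A$, failure requires $c'\notin S_1$ as well. Lemma 2 gives $f(c,M\setminus\{c,c'\})\le\varphi_c/\delta_{c'}^5$. Therefore
$$Ef(A,S_1)\le\alpha_c\alpha_{c'}\bigl(\varphi_c/\delta_{c'}^5\bigr)^{1/20}\le\delta_c\,\delta_{c'}^{1/2}\le\delta_c/4.\qquad\square$$

For an arbitrary vertex $v$, put
$$g_v=Ef_{82T}(v,S_1),\qquad m_v=f_{t+T}(v,M)\ge f(v,M).$$

**Lemma 8.** *If $v$ is high or $m_v\le1/2$, then*
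$$g_v\le\min\{\delta_v,1/16\}\,(1+m_v/4).\tag{6}$$
*Otherwise,*
$$g_v\le\frac1{1+16(1-m_v)}.\tag{7}$$

*Proof.* Let $A=R_{80T}(v)$. Then $g_v=Ef(A,S_1)$, and $A$ contains 40 independent copies of $R_{2T}(v)$. If $v\in F$, Lemma 7 gives (6).

Suppose that $v$ is high and was skipped, so that $q=f(v,F_{<v})\le\delta_v^{1/4}$. The set $A$ misses $F_{<v}$ with probability at most $q^{40}$. A set missing both $F_{<v}$ and $M_{>v}$ misses $M$. Thus $R_{2T}(v)$, and hence $A$, meets $M_{>v}$ with probability at least $q-m_v$. Lemma 7 gives
$$g_v\le q^{40}+\delta_v\bigl(1-\tfrac34P[A\cap M_{>v}\ne\emptyset]\bigr)\le q^{40}+\delta_v\bigl(1-\tfrac14(q-m_v)\bigr).$$
Since $q^{39}\le\delta_v/4$, this proves (6).

Suppose that $v$ is low. The set $A$ misses $M$ with probability at most $m_v^{40}$, so Lemma 7 gives $g_v\le\frac1{16}+\frac{15}{16}m_v^{40}$. For $m_v\le1/2$ this implies (6). Otherwise put $\omega=1-m_v<1/2$. From $(1-\omega)^{40}\le1/(1+40\omega)$ we get
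$$g_v\le\frac{1+2.5\,\omega}{1+40\,\omega}\le\frac1{1+16\,\omega}.\qquad\square$$

### 4.6 Combining the Two Lotteries

Define the leftover mass by $z'_u=z_uf_T(M,u)$. Apply Algorithm 1 to $z'$, and let $S_2$ be the resulting seed set, drawn independently of $S_1$.

**Lemma 9.** *The lottery for $S_1\cup S_2$ costs at most $z(V)$. It activates every $v$ by time $Ct$ with probability at least $y_v(z)-2\eta$.*

*Proof.* By Lemmas 4 and 6, the cost is at most $\sum_u z_u(p_T(M,u)+f_T(M,u))=z(V)$.

Put $y'=y_v(z')$. Since $82T+9\cdot2^{17}t\le Ct$, Lemmas 1 and 4 bound the failure probability of $v$ by
$$\Phi=g_v\bigl(1-\min\{y',15/16\}\bigr).$$
We must show that $\Phi\le\gamma_v+2\eta$.

Let $R$ and $X$ be independent copies of $R_t(v)$ and $R_T(M)$. They are disjoint with probability $m_v$, and $z'(R)=E[z(R\setminus X)\mid R]$. By Jensen's inequality,
$$y'\ge E\bigl[(1-d(R))\,\mathbf 1[R\cap X=\emptyset]\bigr]\ge\max\Bigl\{m_v-\gamma_v,\ \frac{m_v-b_v}2\Bigr\}.\tag{8}$$

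Suppose first that $v$ is high or $m_v\le 1/2$, so that (6) holds. If $\gamma_v>1/8$, then $\Phi\le5/64<\gamma_v$. Otherwise Lemma 5 gives $\delta_v\le\gamma_v-b_v/8+2\eta$, and there are two cases.

- If $m_v\le2b_v$, then $\Phi\le g_v\le\delta_v+b_v/32\le\gamma_v+2\eta$.
- If $m_v>2b_v$, then $y'\ge m_v/4$ by (8). Hence $\Phi\le\delta_v(1+m_v/4)(1-m_v/4)\le\gamma_v+2\eta$.

In the remaining case $v$ is low and (7) holds. Put $\bar\gamma=\gamma_v+2\eta\ge\delta_v>1/16$ and $\omega=1-m_v$. If $y'\ge15/16$, then $\Phi\le1/16<\bar\gamma$. Otherwise (7) and (8) give $\Phi\le(\bar\gamma+\omega)/(1+16\omega)\le\bar\gamma$. □

### 4.7 Doubling the Deadline

We now construct the lotteries for part 2 of Theorem 3. For each $v$, fix a set $K_v$ with
$$\{u:p_t(v,u)\ge0.9\}\subseteq K_v\subseteq\{u:p_t(v,u)\ge0.899\}.$$
For the analysis fix $v$, and write $y=y_v(z)$, $a=\min\{y,z(K_v)\}$ and $\lambda=1-1/e$.

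**The first lottery** chooses each $u$ independently with probability $z_u$. We claim that it activates $v$ by time $2t$ with probability at least
$$\lambda y+\frac{\lambda}{10e}(y-a).\tag{9}$$
Let $R,R'$ be independent copies of $R_t(v)$. The probability is at least $E[1-e^{-z(R\cup R')}]$. Since $1-e^{-x}\ge\lambda\min\{1,x\}$, the claim holds when $a=y$.

Assume instead that $a=z(K_v)$, and put $Z=z(R)$ and $x=y-0.1a$. Given $R$, the expected mass of $R\cap R'$ is at most $0.9Z+0.1a$. Therefore
$$E[1-e^{-z(R\cup R')}\mid R]\ge1-e^{-Z}+\lambda e^{-Z}\max\{0,\,x-0.9Z\}\ge\lambda\bar Z+\frac\lambda e(x-0.9\bar Z),$$
where $\bar Z=\min\{1,Z\}$. For $Z\le1$ the last inequality holds term by term. For $Z\ge1$ it holds because $1-e^{-Z}+\lambda e^{-Z}(x-0.9Z)$ is increasing there. Taking expectations gives (9).

**The second lottery** scans the vertices $c$ by nonincreasing $z(K_c)$, and selects $c$ if $K_c$ is disjoint from the sets of all vertices selected before it. Each selected $c$ gets a ticket with seed $c$ and probability $\min\{1,z(K_c)\}$. The cost is at most $z(V)$. Some selected $c$ has $K_c\cap K_v\ne\emptyset$ and $z(K_c)\ge z(K_v)$. So $v$ is active by time $2t$ with probability at least $0.899^2a$.

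Use the first lottery with probability $0.972$ and the second with probability $0.028$. In the resulting bound, the coefficient of $a$ is $0.028\cdot0.899^2-0.972\,\lambda/(10e)>0$. The coefficient of $y$ is $0.972\,(\lambda+\lambda/(10e))>0.637$.

### 4.8 Accuracy and Running Time

*Proof of Theorem 3.* The constructions use polynomially many expectations of $[0,1]$-valued functions of a cascade. Estimate each from fresh simulations. By Hoeffding's inequality, any inverse-polynomial additive accuracy can be achieved for all of them in polynomial time, with total failure probability at most $\eta$.

This accuracy suffices:

- The sets $Q_v$ and $K_v$ are defined with constant gaps.
- An estimate of $\Delta_v^{20}$ within $(\eta/4)^{20}$ determines $\Delta_v$ within $\eta/4$, and so gives a valid $\delta_v$.
- Since $\eta\le\delta_v\le1/16$ for high $v$, each test in Algorithm 2 has a gap of at least $\eta^5$.
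- Since $\varphi_c\ge\eta^5$, we can compute nonnegative lower estimates of every $1-\alpha_c$ and every $z'_u$, each within $\eta/n$.

Using these lower estimates does not increase the cost bound. It changes the law of $S_1$ by at most $\eta$ in total variation. It lowers $y'$ by at most $\eta$, and Lemma 4 applies to the lowered vector. So the loss $2\eta$ in Lemma 9 becomes at most $4\eta$, which proves part 1. Section 4.7 gives part 2. □

*Proof of Theorem 2.* Put $\eta=\min\{\epsilon,10^{-3}\}/(20n)$. If $z$ is the indicator of a set $A$, then $y_v(z)=p_t(A,v)$ by Lemma 1. Hence the maximum of $\sum_v y_v(z)$ subject to $z(V)\le k$ is at least $\mathrm{OPT}(t)$.

Replace each $y_v$ by its average over $O(n\eta^{-2}\log(n/\eta))$ simulations. Both functions are 1-Lipschitz in the $\ell_1$ norm. Hoeffding's inequality on a grid of mesh $\eta/n$ shows that, with probability at least $1-\eta$, they differ by at most $3\eta$ for all $v$ and $z$. Maximizing the sampled objective is a linear program of polynomial size. Its solution satisfies $\sum_v y_v(z)\ge\mathrm{OPT}(t)-6n\eta$. Apply Theorem 3 to this $z$.

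To enforce the budget we use dependent rounding [Sri01]. Given probabilities $x_i$, it selects in polynomial time at most $\lceil\sum_i x_i\rceil$ indices, and it misses any fixed index set $I$ with probability at most $\prod_{i\in I}(1-x_i)$. Sample the seed of every ticket first, and then select tickets in this way. At most $k$ seeds are chosen. For each $v$, condition on the cascade and the sampled seeds, and let $I$ be the tickets whose seeds would activate $v$. The inequality shows that the activation probability of $v$ does not decrease.

We can therefore sample sets of size at most $k$ with expected influence at least $\mathrm{OPT}(t)-10n\eta$ at time $Ct$. Influence is at most $n$, so by Markov's inequality one sample has influence at least its mean minus $\eta$ with probability at least $\eta/(n+\eta)$. Take $O((n/\eta)\log(1/\eta))$ samples, estimate their influences within $\eta$, and return the best. The total loss is at most $13n\eta$, and $\mathrm{OPT}(t)\ge1$. This gives $S$. The same argument with part 2 of Theorem 3 gives $S'$. The failure probabilities can be made to sum to at most $6\eta\le\epsilon$. □

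### 4.9 Time Minimization and Nearly Symmetric Weights

**Corollary 1.** *In a symmetric instance, let $h>k$ be an attainable target, and let $t^*$ be the least deadline with $\mathrm{OPT}(t^*)\ge h$. With probability at least $1-\epsilon$, and in time polynomial in the input size, $t^*$ and $1/\epsilon$, one can find at most $k$ seeds $S$ and a deadline $t'\le Ct^*$ with $\sigma(S,t')\ge(1-\epsilon)h$.*

*Proof.* For $t=1,2,\dots$, run Theorem 2 with parameter $\epsilon/(4t^2)$. Estimate $\sigma(S,Ct)$ within $\epsilon h/3$, with failure probability at most $\epsilon/(4t^2)$. Stop when the estimate is at least $(1-2\epsilon/3)h$. If no step fails, this happens by $t=t^*$, and the set returned has the required influence. □

**Corollary 2.** *Suppose that an integer $\kappa\ge1$ satisfies $(1-w(u,v))^\kappa\le1-w(v,u)$ for all $u,v$. Then Theorem 2 holds for this instance with deadlines $\kappa Ct$ and $2\kappa t$.*

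*Proof.* Apply Theorem 2 to the symmetric weights $w^+(u,v)=\max\{w(u,v),w(v,u)\}$, whose optimum is no smaller. In $\kappa$ steps under $w$, the pair $(u,v)$ has a successful attempt with probability at least $w^+(u,v)$, independently of other pairs. So $\kappa$ steps under $w$ dominate one step under $w^+$. □

## 5 Future Work

On symmetric networks, and assuming NP ⊄ BPP, Theorems 1 and 2 show that 2 is exactly the factor by which the deadline must grow before $1-1/e$ can be beaten. They place the least factor that permits the ratio $1-\epsilon$ only between 2 and $2^{21}$. For weights in $\{0,1\}$ that factor is 2 [CGK16], and we do not know whether random activation forces it to be larger. It is also open whether the ratio $1-\epsilon$ can be reached in nearly linear time.
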